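# Minimal Discriminators for Cumulant GAN

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when the loss of Cumulant GAN allows a smaller discriminator than the Wasserstein loss does. A discriminator that is linear in finitely many fixed features fails to identify the data distribution everywhere in the $(\beta,\gamma)$-plane, except on the line $\beta+\gamma=0$ with the origin removed. On that line, $d+1$ features identify every distribution on a $d$-dimensional cube or sphere, and $d$ features never do. Our main theorem classifies the closed convex surfaces that can serve as feature sets when the weights are bounded. They are exactly the level sets of cumulant generating functions of compactly supported distributions that are lattice-valued in at most one direction. We also prove that ellipsoids and elliptic paraboloids give the only minimal discriminators without spurious local equilibria. Finally, we show that $d+1$ weights suffice to estimate smooth densities on the sphere at the classical nonparametric rate, up to a logarithm.

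## 1 Introduction

A Generative Adversarial Network (GAN) [1] trains a generator against a discriminator. A basic requirement is that the data distribution be the only minimizer of the resulting loss. Whether this holds depends on both the objective functional and the function space of the discriminator.

For the usual objectives the question is well understood. Zhang et al. [2] proved that, on a compact domain, the objective of Wasserstein GAN (WGAN) [3] separates all distributions if and only if the discriminators and the constants span a dense subspace of the continuous functions. Liu, Bousquet and Chaudhuri [4] showed that an $f$-GAN with a linear discriminator matches the means of its features. The divergence property of $(f,\Gamma)$-divergences [5] and of function-space regularized Rényi divergences [6] is likewise proved for classes whose expectations determine the measure. A single neuron with trainable inner weights meets these conditions [2], but a finite-dimensional linear class on an infinite domain cannot.

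Pantazis et al. [7] introduced *Cumulant GAN*, which replaces the two expectations of WGAN by cumulant generating functions (CGFs) with parameters $\beta$ and $\gamma$. They reported that a linear discriminator can then recover a Gaussian covariance, and they suggested that cumulants let one simplify the discriminator. We ask how far this simplification can go. *Can finitely many fixed features identify every distribution? If so, how many are needed, and which ones?*

On the half-plane $\beta+\gamma>0$, which contains all the Rényi divergences of [7], we prove that a bounded or finite-dimensional class identifies only if it already does so under WGAN. On the opposite half-plane no linear class identifies. On the line between them, away from the origin, $d+1$ features are necessary and sufficient in dimension $d$.

This does not follow from the fact that a CGF determines its distribution. On the line, the loss only tests whether one CGF lies *below* the other, and that inequality has many solutions in general. It forces equality only when the features have a special geometry. Our main result, Theorem 3, describes this geometry exactly for closed convex surfaces, which are the output sets of normalization layers. The criterion is partly arithmetic. For instance, the curve
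$$\cosh x_1+\cosh x_2+\cosh(ax_1)=4$$
works with bounded weights if and only if $a$ is irrational.

Some of our ingredients have a history outside GANs. The features $x$ and $|x|^2$ are Korovkin's test functions, and the count in Theorem 2 parallels Shashkin's count of minimal Korovkin systems [8], whose extreme-point argument we borrow. Theorem 3 shows that the Korovkin condition is far from sufficient here. Level sets of CGFs parametrize the minimal positive harmonic functions of random walks [9, 10], and our sufficiency proof uses the corresponding minimum principle. Spherical features appear, with a different loss, in Sphere GAN [11].

Section 2 collects background. Section 3 contains the structural results, Section 4 applies them to three examples, and Section 5 lists what remains open. Two proofs are deferred to the appendices.

## 2 Background

### 2.1 Cumulant GAN

Let $X$ be a compact metric space with more than one point. Let $P$ and $Q$ be the real and the generated distribution on $X$. For $D\in C(X)$ put $F_t(P,D)=t^{-1}\log\mathbb E_P[e^{tD}]$, with $F_0(P,D)=\mathbb E_P[D]$. The cumulant loss [7] and its value over a class $\mathcal D$ are
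$$L(P,Q;D)=F_{-\beta}(P,D)-F_\gamma(Q,D),\qquad W(P,Q)=\sup_{D\in\mathcal D}L(P,Q;D).$$
The generator minimizes $W(P,\cdot)$. The choice $(\beta,\gamma)=(0,0)$ gives the WGAN objective. Adding a constant to $D$ does not change $L$.

With $\Lambda(t)=\log\mathbb E_Q[e^{tD}]$ we have $F_t(Q,aD)=\int_0^a\Lambda'(t\theta)\,d\theta$. Hence, for $a\ge0$,
$$L(Q,Q;aD)=-\int_0^a\int_{-\beta\theta}^{\gamma\theta}\Lambda''(t)\,dt\,d\theta. \tag{1}$$
Here $\Lambda''(t)$ is the variance of $D$ under the law proportional to $e^{tD}Q$. If the oscillation of $D$ on the support of $Q$ is at most $B$, then $\Lambda''(t)\ge e^{-|t|B}\operatorname{Var}_Q(D)$.

### 2.2 Classical Tools

Let $B_R\subset\mathbb R^k$ be the closed Euclidean ball of radius $R$ about the origin, with $B_\infty=\mathbb R^k$. For a compactly supported finite signed measure $\sigma$, write
$$u_\sigma(\eta)=\int e^{\eta\cdot x}\,d\sigma(x).$$
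This function is analytic, and it vanishes on a nonempty open set only if $\sigma=0$. We also use two standard theorems.

*Lévy–Khintchine* [12, Theorems 8.1 and 25.17]. Let $b\in\mathbb R^k$, let $A\succeq0$, and let $\pi$ be a measure on $B_R\setminus\{0\}$, $R<\infty$, with $\int|\xi|^2d\pi<\infty$. There is a Lévy process $(\xi_t)$ with jumps in $B_R$ such that $\mathbb E[e^{\xi_t\cdot x}]=e^{t\psi(x)}$ for all $x$, where
$$\psi(x)=b\cdot x+\tfrac12x^TAx+\int(e^{\xi\cdot x}-1-\xi\cdot x)\,d\pi(\xi). \tag{2}$$

*Steinitz lemma* [13]. Finitely many vectors in $B_\rho\subset\mathbb R^k$ with sum zero can be ordered so that all partial sums lie in $B_{k\rho}$.

## 3 Minimal Discriminators

### 3.1 Definition

A class $\mathcal D$ *identifies* at $(\beta,\gamma)$ if $W(P,Q)>W(P,P)$ whenever $Q\ne P$. If $\beta+\gamma\ge0$ and $0\in\mathcal D$, then $W(P,P)=0$ by (1), so this is the usual divergence property.

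A *linear class with $k$ features* has the form
$$\mathcal D_{\phi,R}=\{D_\eta=\eta\cdot\phi:\ \eta\in B_R\},$$
where $\phi:X\to\mathbb R^k$ is continuous and $0<R\le\infty$. The map $\phi$ is fixed in advance and does not depend on $P$ or $Q$.

### 3.2 No Saving off the Line $\beta+\gamma=0$

Part a. of the first theorem covers Lipschitz classes and networks with bounded weights, as well as linear classes.

**Theorem 1.**

a. *Let $\beta+\gamma>0$, and let $\mathcal D\subset C(X)$ be nonempty and closed under multiplication by $[-1,1]$. Assume that $\mathcal D$ has uniformly bounded oscillation or finite-dimensional span. Then $\mathcal D$ identifies at $(\beta,\gamma)$ if and only if it identifies at $(0,0)$.*

b. *Let $\beta+\gamma<0$ and let $X$ be connected. Then no linear class identifies.*

*In particular, on a connected $X$ a linear class can identify only if $\beta=-\gamma\ne0$.*

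*Proof.* a. Since $L(P,Q;aD)=a(\mathbb E_P[D]-\mathbb E_Q[D])+O(a^2)$, identification at $(0,0)$ implies identification at $(\beta,\gamma)$.

Conversely, let $P_0\ne Q_0$ give the same mean to every $D\in\mathcal D$. Put
$$Q=\tfrac12(P_0+Q_0),\qquad h=\frac{dP_0}{dQ}-1,\qquad P=(1+\epsilon h)Q,\qquad 0<\epsilon\le\tfrac12 .$$
Then $P\ne Q$, $|h|\le1$ and $\mathbb E_Q[h]=\mathbb E_Q[hD]=0$. Subtract a constant from $D$ so that $\mathbb E_Q[D]=0$. The difference $L(P,Q;D)-L(Q,Q;D)$ is zero if $\beta=0$. Otherwise it equals
$$-\frac1\beta\log(1+\epsilon z)\le\frac{2\epsilon|z|}{|\beta|},\qquad z=\frac{\mathbb E_Q[he^{-\beta D}]}{\mathbb E_Q[e^{-\beta D}]}\in[-1,1]. \tag{3}$$

Suppose that $D$ has oscillation at most $B$ on the support of $Q$. The denominator of $z$ is at least $1$, and its numerator equals $\mathbb E_Q[h(e^{-\beta D}-1+\beta D)]$. Thus $|z|\le C\,\mathbb E_Q[D^2]$. On the other hand, (1) gives $L(Q,Q;D)\le-c\,\mathbb E_Q[D^2]$. The constants $c,C>0$ depend only on $\beta,\gamma,B$. So for small $\epsilon$ we have $L(P,Q;D)\le0$ for all such $D$, which settles the bounded case.

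Now let $V=\operatorname{span}(\mathcal D\cup\{1\})$ be finite-dimensional. Since $V\ne C(X)$, the space $X$ has more than $\dim V$ points, and we may choose $P_0,Q_0$ with finite support. The previous paragraph handles oscillation at most $1$. If $D$ has oscillation $a>1$ on the support of $Q$, then (1) gives
$$L(Q,Q;D)\le L(Q,Q;D/a)\le-c\,q_{\min}/4,$$
where $q_{\min}$ is the mass of the smallest atom of $Q$. For small $\epsilon$ this outweighs (3). Hence $W(P,Q)=0$.

b. See Appendix A.

For the last assertion, note that a connected $X$ is infinite, so no linear class identifies at $(0,0)$. ∎

### 3.3 The Least Number of Features

Let $\beta=-\gamma\neq0$ and write $M_P(\eta)=\mathbb E_P[e^{\eta\cdot\phi}]$. Then
$$L(P,Q;D_\eta)=\frac1\gamma\log\frac{M_P(\gamma\eta)}{M_Q(\gamma\eta)}.$$
**From now on we take $(\beta,\gamma)=(-1,1)$.** The results transfer to the rest of the punctured line by replacing $R$ with $|\gamma|R$ and, when $\gamma<0$, exchanging $P$ and $Q$.

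Call a compact set $K\subset\mathbb R^k$ *$R$-rigid* if the only signed measure $\sigma$ on $K$ with
$$u_\sigma(0)=0\quad\text{and}\quad u_\sigma\ge0\ \text{ on } B_R \tag{4}$$
is $\sigma=0$. Compact subsets of an $R$-rigid set are $R$-rigid. An injective affine map $x\mapsto x_0+Tx$ turns $u_\sigma(\eta)$ into $e^{\eta\cdot x_0}u_\sigma(T^T\eta)$. So a set and its image under such a map agree on rigidity for some finite radius, and on rigidity for every radius.

**Lemma 1.** *The class $\mathcal D_{\phi,R}$ identifies if and only if $\phi$ is injective and $\phi(X)$ is $R$-rigid. Every point of an $R$-rigid set is an extreme point of its convex hull.*

*Proof.* We have $W(P,Q)=0$ exactly when $\sigma=\phi_*(Q-P)$ satisfies (4). Injectivity is needed to separate point masses. Given injectivity, every nonzero signed measure of total mass zero on $\phi(X)$ is a positive multiple of such a $\sigma$. This proves the first claim.

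If $x\in K$ is a convex combination $\sum a_jx_j$ of other points of $K$, then $\sum a_j\delta_{x_j}-\delta_x$ satisfies (4) by Jensen's inequality. ∎

**Theorem 2.** *For every $0<R\le\infty$, the least number of features of an identifying linear class is the least $k$ such that $X$ embeds topologically in the sphere $\mathbb S^{k-1}$. This number is $d+1$ when $X=\mathbb S^d$, and when $X\subset\mathbb R^d$ has nonempty interior.*

*Proof.* If $k$ features identify, Lemma 1 embeds $X$ in the relative boundary of a compact convex subset of $\mathbb R^k$. That boundary is homeomorphic to a sphere of dimension at most $k-1$.

Conversely, let $\sigma$ on $\mathbb S^{k-1}$ satisfy (4). The average of $e^{\eta\cdot x}$ over $\{|\eta|=\rho\}$ is the same for all unit vectors $x$. So the average of $u_\sigma$ over this set is a multiple of $u_\sigma(0)=0$. Since $u_\sigma\ge0$ on $B_R$, it vanishes there, and $\sigma=0$.

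The last assertion follows from stereographic projection and invariance of domain. ∎

**Remark 1.** The same proof shows that $\phi(x)=(2x,|x|^2-1)/(|x|^2+1)$ identifies all Borel distributions on $\mathbb R^d$, with no moment assumption. This is compatible with the approximate equilibria of small discriminators in [14], because $W$ can be positive and very small. Section 4.3 gives a quantitative statement.

### 3.4 Feature Surfaces as Cumulant Level Sets

Lemma 1 forces the features into convex position. For unbounded weights, positive curvature is enough.

**Proposition 1.** *Let $\phi$ be injective with values in the boundary $M$ of a closed convex subset of $\mathbb R^k$, $k\ge2$. Suppose that $M$ is a $C^2$ hypersurface with Gauss curvature $\kappa>0$. Then $\mathcal D_{\phi,\infty}$ identifies, and*
$$W(P,Q)=\log\inf\{c:\ P\le cQ\}.$$

*Proof.* Clearly $P\le cQ$ implies $M_P\le cM_Q$. Conversely, suppose $M_P\le cM_Q$ on $\mathbb R^k$ and put $\sigma=\phi_*(cQ-P)$. Let $n$ be the outer unit normal of $M$, and let $g\ge0$ be continuous with compact support in $M$. The function
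$$g_t(x)=t^{(k-1)/2}\int_Me^{t\,n(y)\cdot(x-y)}g(y)\,dy$$
is a positive mixture of exponentials, so $\int g_t\,d\sigma\ge0$.

On each compact subset of $M$ we have $n(y)\cdot(x-y)\le-c_0|x-y|^2$ for some $c_0>0$. As $y\to x$, this quantity is asymptotic to minus one half of the second fundamental form. By Laplace's method, $g_t\to(2\pi)^{(k-1)/2}\kappa^{-1/2}g$ boundedly on $\phi(X)$ as $t\to\infty$. Since $g$ was arbitrary, $\sigma\ge0$. ∎

This value is the worst-case regret, which is also the value over all bounded measurable discriminators (compare [6, 15]). Passing to the linear class therefore loses nothing.

A Lipschitz constraint on the discriminator bounds the weights, and then the answer is much more restrictive. Call a compactly supported probability measure $\nu\ne\delta_0$ on $\mathbb R^k$ *adapted* to $K$ if its CGF
$$x\mapsto\log\int e^{\xi\cdot x}\,d\nu(\xi)$$
is constant on $K$. A *period* of $\nu$ is a vector $\tau$ with $\tau\cdot\xi\in\mathbb Z$ for all $\xi\in\operatorname{supp}\nu$.

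**Theorem 3.** *Let $K\subset\mathbb R^k$ be compact.*

a. *If $K$ is $R$-rigid for some finite $R$, then some measure is adapted to $K$.*

*Suppose further that $K$ is the boundary of a convex body, that $k\ge2$, and that $\nu$ is adapted to $K$ with support in $B_\rho$.*

b. *If the periods of $\nu$ lie on one line, then $K$ is $R$-rigid for all $R\ge(2k+1)\rho$.*

c. *If $\nu$ has two linearly independent periods, then $K$ is not $R$-rigid for any finite $R$.*

Part c. rests on the following lemma, proved in Appendix B.

**Lemma 2.** *Let $f$ be a nonzero Laurent polynomial in two variables. An uncountable compact subset of $\{y\in\mathbb R^2: f(e^{y_1},e^{y_2})=0\}$ is not $R$-rigid for any finite $R$.*

*Proof of Theorem 3.* a. Let $\mathcal N$ be the space of signed measures on $K$ that annihilate all affine functions. For $(t,\omega)$ in the compact set $E=[0,R]\times\mathbb S^{k-1}$, define the continuous kernel
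$$e(t,\omega;x)=\frac{e^{t\omega\cdot x}-1-t\,\omega\cdot x}{t^2},\qquad e(0,\omega;x)=\tfrac12(\omega\cdot x)^2.$$
For $\sigma\in\mathcal N$ and $t>0$ we have $\int e(t,\omega;x)\,d\sigma(x)=u_\sigma(t\omega)/t^2$. By rigidity, the subspace $\{\int e(\cdot\,;x)\,d\sigma(x):\sigma\in\mathcal N\}$ of $C(E)$ misses the open cone of strictly positive functions. The Hahn–Banach theorem gives a probability measure $m$ on $E$ that annihilates this subspace.

The function $\psi_0(x)=\int e(\cdot\,;x)\,dm$ is then annihilated by $\mathcal N$, so it agrees on $K$ with an affine function. Choose $b$ so that $\psi(x)=\psi_0(x)+b\cdot x$ equals a constant $c$ on $K$.

This $\psi$ has the form (2). The matrix is $A=\int_{\{t=0\}}\omega\omega^Tdm$, and $\pi$ is the image of $t^{-2}m|_{\{t>0\}}$ under $(t,\omega)\mapsto t\omega$. Let $(\xi_t)$ be the corresponding Lévy process, and stop it at
$$T=\min\{1,\inf\{t:|\xi_t|>1\}\}.$$
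Then $|\xi_T|\le1+R$. Optional stopping for the martingale $e^{\xi_t\cdot x-t\psi(x)}$ yields
$$\mathbb E\big[e^{-cT}e^{\xi_T\cdot x}\big]=1\qquad(x\in K).$$
So the probability measure $\nu$ proportional to $\mathbb E[e^{-cT}\mathbf 1\{\xi_T\in\cdot\}]$ has compact support, and its CGF is constant on $K$.

It remains to exclude $\nu=\delta_0$. In that case $T=1$ almost surely, because $|\xi_T|\ge1$ on $\{T<1\}$. Then $\xi_1=0$ and $\psi\equiv0$, which contradicts $\Delta\psi(0)=m(E)=1$.

For b. and c., rescale $\nu$ so that $\Psi(x)=\int e^{\xi\cdot x}d\nu(\xi)$ equals $1$ on $K$. Let $S=\operatorname{supp}\nu$, and fix an interior point $x_0$ of the body. The function $\Psi$ is convex, analytic and nonconstant, so $\Psi(x_0)<1$. Hence $\Psi\to\infty$ along every ray from $x_0$, which forces $0\in\operatorname{int}\operatorname{conv}S$. In particular $\Psi$ is strictly convex, and every line meets $K$ at most twice.

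b. *Step 1: the sums of $S$ are dense in a group.* Let $G$ be the closure of the set of finite sums of elements of $S$. Given $\xi\in S$, write $-\xi=\sum a_j\xi_j$ with $a_j\ge0$ and $\xi_j\in S$. Dirichlet's approximation theorem provides integers $N\ge1$ and $n_j\ge0$ with every $|Na_j-n_j|$ as small as we wish. Then $(N-1)\xi+\sum n_j\xi_j$ is as close to $-\xi$ as we wish.

So $G$ is a closed subgroup that spans $\mathbb R^k$. In suitable linear coordinates it is $\mathbb R^{k-l}\times\mathbb Z^l$, and the periods of $\nu$ form a lattice of rank $l$. By assumption $l\le1$. Thus $G$ contains a linear hyperplane $H$.

*Step 2: zeros propagate.* Let $\sigma$ on $K$ satisfy (4), and write $u=u_\sigma$. Since $\Psi=1$ on $K$,
$$u(\eta)=\int u(\eta+\xi)\,d\nu(\xi).$$
Therefore, if $u(\eta)=0$ and $|\eta|\le2k\rho$, then $u$ vanishes on $\eta+S\subset B_R$.

Let $\zeta=\xi_1+\dots+\xi_n$ lie in $B_\rho$, with all $\xi_j\in S$. Order $\xi_1,\dots,\xi_n,-\zeta$ by the Steinitz lemma, and rotate the order cyclically so that $-\zeta$ comes last. The new partial sums are differences of the old ones, so they lie in $B_{2k\rho}$. Induction from $u(0)=0$ gives $u(\zeta)=0$.

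By continuity, $u$ vanishes on $H\cap\operatorname{int}B_\rho$. These points are interior minima of $u$, so $\nabla u$ vanishes there too. By analyticity, both vanish on all of $H$.

*Step 3: the measure vanishes.* Write $x=(y,z)\in H\times H^\perp$. By Step 2, the projections of $\sigma$ and of $z\sigma$ onto $H$ have zero Laplace transform, so both are zero. The function $z_-(y)=\min\{z:(y,z)\in K\}$ is bounded and Borel. Hence the projection of $(z-z_-(y))\sigma$ is zero as well.

This last measure is carried by $K_+=\{(y,z)\in K:z>z_-(y)\}$. The projection is injective on $K_+$, because lines meet $K$ at most twice. Thus $\sigma$ vanishes on $K_+$. The projection is also injective on $K\setminus K_+$, so $\sigma=0$.

c. Let $\tau_1,\tau_2$ be independent periods. On $S$, the pair $(\tau_1\cdot\xi,\tau_2\cdot\xi)$ takes finitely many values, all in $\mathbb Z^2$. Hence
$$\Psi(x_0+y_1\tau_1+y_2\tau_2)-1=f(e^{y_1},e^{y_2})$$
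for a Laurent polynomial $f$, which is nonzero because $\Psi(x_0)<1$. By Lemma 2, the closed curve cut from $K$ by this plane is not rigid for any finite radius. Therefore neither is $K$. ∎

**Corollary 1.** *Let $d\ge1$ and let $\phi:\mathbb S^d\to\mathbb R^{d+1}$ be continuous. Then $\mathcal D_{\phi,R}$ identifies for some finite $R$ if and only if $\phi$ is a homeomorphism onto the boundary of a convex body, and that boundary has an adapted measure whose periods lie on one line.*

*Proof.* By Lemma 1, an identifying $\phi$ embeds $\mathbb S^d$ in the relative boundary of the convex hull of its image. By invariance of domain the hull is full-dimensional and the image is open in its boundary. The image is also closed, so it is the whole boundary. Now apply Theorem 3 and Lemma 1. ∎

### 3.5 Discriminators without Spurious Local Equilibria

Gradient methods explore the weights only locally. Asking for local identification singles out two shapes.

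**Theorem 4.** *Let $d\ge1$, and let $X$ contain a homeomorphic copy of an open ball of $\mathbb R^d$. For continuous $\phi:X\to\mathbb R^{d+1}$, the following are equivalent.*

a. *The class $\mathcal D_{\phi,R}$ identifies for every $R>0$.*

b. *Whenever $P\ne Q$, the function $\eta\mapsto L(P,Q;D_\eta)$ has no local maximum in $\mathbb R^{d+1}$.*

c. *The map $\phi$ is injective, and its image lies on an ellipsoid or an elliptic paraboloid.*

*Proof.* a ⇒ b. Let $\eta^*$ be a local maximum, and put $c=M_P(\eta^*)/M_Q(\eta^*)$. The measure $e^{\eta^*\cdot x}\phi_*(cQ-P)$ satisfies (4) for small $R$. Hence $cQ=P$, and so $Q=P$.

b ⇒ a. If $W(P,Q)=0$, then $\eta=0$ is a local maximum.

c ⇒ a. After an affine change of coordinates, the surface is the unit sphere or the paraboloid $\{(y,|y|^2)\}$. The sphere was treated in Theorem 2. On the paraboloid,
$$u_\sigma(\xi,t)=\int e^{\xi\cdot y+t|y|^2}d\sigma$$
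solves the heat equation $\partial_tu=\Delta_\xi u$. Under (4), it attains its minimum over a small cylinder $\{|\xi|<\epsilon,\ -\epsilon<t\le0\}$ at the origin. By the strong minimum principle [16, §2.3.3] it vanishes on that cylinder, so $\sigma=0$.

a ⇒ c. Let $K=\phi(X)$, and let $\mathcal N$ be as in the proof of Theorem 3. For $\sigma\in\mathcal N$, the function $u_\sigma$ has zero value and zero gradient at the origin. By rigidity, its Hessian $\int xx^Td\sigma$ cannot be positive definite. These Hessians form a linear space, so some nonzero $A\succeq0$ is orthogonal to all of them. Thus $x^TAx$ is affine on $K$, and a function $q(x)=x^TAx+b\cdot x+c$ vanishes on $K$.

The set $K$ lies in no hyperplane, since otherwise Lemma 1 would embed $X$ in $\mathbb S^{d-1}$. The zero set of a nonnegative quadratic is affine, so $q$ must take negative values. Hence $\{q=0\}$ is a smooth hypersurface. By invariance of domain, $K$ contains a relatively open piece of it.

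If some $v\ne0$ had $Av=0$ and $b\cdot v=0$, that piece would contain a segment, contrary to Lemma 1. So either $\ker A$ is trivial, or it is a line not orthogonal to $b$. The first case is an ellipsoid and the second an elliptic paraboloid. ∎

**Remark 2.** With these features and unconstrained weights, every local Nash equilibrium has $Q=P$, whatever the generator family. In particular there is none if the generator cannot produce $P$. With any other $d+1$ features, some pair $P\ne Q$ makes $(Q,\eta=0)$ a local Nash equilibrium, since the loss at $\eta=0$ does not depend on $Q$.

## 4 Demonstrations

### 4.1 Choosing a Normalization Layer

Suppose that a closed convex surface has an adapted measure. In the proof of Theorem 3, $\Psi$ has a positive definite Hessian and a nonzero gradient on $K$. So the surface is real-analytic and has positive Gauss curvature everywhere. For $p\ne2$, the unit sphere of $\ell^p$ violates one of these conditions on the coordinate axes. Among the layers $x\mapsto x/\|x\|_p$, only the Euclidean one therefore has an output set that is rigid with bounded weights.

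The uniform law on $\pm e_1,\pm e_2,\pm ae_1$, counted with multiplicity, is adapted to the curve $\cosh x_1+\cosh x_2+\cosh(ax_1)=4$. Its periods are the $\tau\in\mathbb Z^2$ with $a\tau_1\in\mathbb Z$. They lie on one line exactly when $a$ is irrational, which proves the claim made in the introduction.

A log-softmax layer has output set $\{\sum_i e^{x_i}=1\}$. A compact piece of it with nonempty relative interior contains an arc on which only $x_1$ and $x_2$ vary. By Lemma 2, the piece is not rigid for any finite radius. By Proposition 1, it is rigid for $R=\infty$.

### 4.2 The Gaussian Covariance Problem

In [7, §4.2], $P=N(0,\Sigma)$, $Q=N(0,C)$ and $D(x)=\eta\cdot x$, so that
$$L=-\tfrac12\eta^T(\beta\Sigma+\gamma C)\eta.$$
For $\beta<0<\gamma$, the minimizers of $W$ are all the matrices $C$ with $\gamma C\succeq|\beta|\Sigma$. They include a multiple of every positive definite matrix. The loss alone therefore does not account for the recovery observed there, which must depend on the training trajectory.

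One more feature repairs the loss. Take $(\beta,\gamma)=(-1,1)$ and $D(x)=\eta\cdot x+t|x|^2$, with $(\eta,t)$ near the origin, and suppose that $W=0$. Setting $t=0$ gives $C\succeq\Sigma$. Differentiating in $t$ at the origin gives $\operatorname{tr}C=\operatorname{tr}\Sigma$. Hence $C=\Sigma$, so $d+1$ weights determine all $d(d+1)/2$ covariance parameters.

### 4.3 Density Estimation with $d+1$ Weights

Let $X=\mathbb S^d$ carry its uniform probability measure, and let $\phi(x)=x$. Put $\mu_\ell=\ell(\ell+d-1)$ and $\|f\|_{H^s}^2=\sum_\ell(1+\mu_\ell)^s\|f_\ell\|_2^2$, where $f_\ell$ is the spherical harmonic component of degree $\ell$. Let $P_n$ be the empirical measure of $n$ independent samples from a density $p$. We identify densities with their laws.

**Theorem 5.** *Let $s>0$, and let $\mathcal G$ be any family of densities with $H^s$ norm at most $B$. Suppose $p\in\mathcal G$ and $p\ge b>0$. Put $R=(n/\log n)^{2/(2s+d)}$, and let $\hat q$ minimize $W(P_n,\cdot)$ over $\mathcal G$ up to an error $1/n$. For large $n$, with probability at least $1-1/n$,*
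$$\|\hat q-p\|_1\le C\epsilon_n,\qquad \epsilon_n=(\log n/n)^{s/(2s+d)},$$
*where $C$ depends only on $s,d,b,B$.*

*Proof.* Let $T$ be the symmetric Markov operator on the sphere with kernel proportional to $e^{R\omega\cdot x}$. Testing the weights $\eta=R\omega$ shows that $Tq\ge e^{-W(p,q)}Tp$. Both $Tp$ and $Tq$ are densities, so
$$\|T(p-q)\|_1=2\int(Tp-Tq)_+\le2W(p,q).$$

By the Funk–Hecke formula [17], $T$ acts in degree $\ell$ as multiplication by $\lambda_\ell=\mathbb E[G_\ell(t)]$. Here $G_\ell$ is the Gegenbauer polynomial normalized by $G_\ell(1)=1$, and $t\in[-1,1]$ has density proportional to $e^{Rt}(1-t^2)^{d/2-1}$. We have $|G_\ell|\le1$, $|G_\ell'|\le\mu_\ell/d$ and $\mathbb E[1-t]\le C/R$. Therefore $0\le1-\lambda_\ell\le\min\{2,C\mu_\ell/R\}$.

Take an integer $m\ge s/2$ and apply the identity $I=(I-T)^m+\sum_{j<m}(I-T)^jT$ to $p-q$. Bound the first term in $L^2$ using the eigenvalues, and the others using $\|I-T\|_{L^1\to L^1}\le2$. This gives
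$$\|p-q\|_1\le CR^{-s/2}\|p-q\|_{H^s}+2^{m+1}W(p,q). \tag{5}$$

Next let $\delta_n=\sup_{|\eta|\le R}|\log(M_{P_n}(\eta)/M_p(\eta))|$. Comparing $\hat q$ with $p$ in the empirical problem yields $W(p,\hat q)\le2\delta_n+1/n$.

For $|\eta|\le R$, integration over a cap of height $1/R$ gives $M_p(\eta)\ge c\,e^{|\eta|}R^{-d/2}$. So the variable $e^{\eta\cdot x}/M_p(\eta)$, which has mean one under $p$, has maximum and variance at most $CR^{d/2}$. The logarithm in $\delta_n$ is $2$-Lipschitz in $\eta$, and $B_R$ has a $1/n$-net of size polynomial in $n$. Since $R^{d/2}\log n/n=\epsilon_n^2$, Bernstein's inequality and a union bound give $\delta_n\le C\epsilon_n$ with probability at least $1-1/n$. Insert this bound and $R^{-s/2}=\epsilon_n$ into (5). ∎

Up to the logarithm, this is the classical minimax rate for smoothness $s$ in dimension $d$ (see [18]). As $n$ grows, the features stay fixed and only the bound on the weights increases.

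## 5 Conclusions and Future Directions

The cumulant loss does allow a drastically smaller discriminator, but only on the punctured line $\beta+\gamma=0$. There $d+1$ features suffice. A closed convex feature surface works with bounded weights exactly when it is a cumulant level set with at most one lattice direction. Among minimal feature maps, only ellipsoids and elliptic paraboloids exclude spurious local equilibria.

Three questions remain open. For pieces of unbounded convex surfaces, Theorem 3a gives a necessary condition, but we have no full classification. For unbounded weights, we do not know whether strict convexity can replace positive curvature. Finally, our results concern minimizers and equilibria. They do not show that gradient descent ascent converges. The damping in the convergence theorem of [7] is proportional to $\beta+\gamma$ and vanishes on this line, so a different argument will be needed.

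## References

[1] I. Goodfellow et al. Generative adversarial nets. *NeurIPS*, 2014.

[2] P. Zhang, Q. Liu, D. Zhou, T. Xu and X. He. On the discrimination-generalization tradeoff in GANs. *ICLR*, 2018.

[3] M. Arjovsky, S. Chintala and L. Bottou. Wasserstein generative adversarial networks. *ICML*, 2017.

[4] S. Liu, O. Bousquet and K. Chaudhuri. Approximation and convergence properties of generative adversarial learning. *NeurIPS*, 2017.

[5] J. Birrell, P. Dupuis, M. Katsoulakis, Y. Pantazis and L. Rey-Bellet. $(f,\Gamma)$-divergences: interpolating between $f$-divergences and integral probability metrics. *JMLR* 23, 2022.

[6] J. Birrell, Y. Pantazis, P. Dupuis, M. Katsoulakis and L. Rey-Bellet. Function-space regularized Rényi divergences. *ICLR*, 2023.

[7] Y. Pantazis, D. Paul, M. Fasoulakis, Y. Stylianou and M. Katsoulakis. Cumulant GAN. arXiv:2006.06625, 2020.

[8] Yu. A. Shashkin. Korovkin systems in spaces of continuous functions. *Izv. Akad. Nauk SSSR Ser. Mat.* 26, 1962.

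[9] G. Choquet and J. Deny. Sur l'équation de convolution $\mu=\mu*\sigma$. *C. R. Acad. Sci. Paris* 250, 1960.

[10] P. Ney and F. Spitzer. The Martin boundary for random walk. *Trans. Amer. Math. Soc.* 121, 1966.

[11] S. W. Park and J. Kwon. Sphere generative adversarial network based on geometric moment matching. *CVPR*, 2019.

[12] K. Sato. *Lévy Processes and Infinitely Divisible Distributions*. Cambridge University Press, 1999.

[13] V. S. Grinberg and S. V. Sevast'yanov. Value of the Steinitz constant. *Funct. Anal. Appl.* 14, 1980.

[14] S. Arora, R. Ge, Y. Liang, T. Ma and Y. Zhang. Generalization and equilibrium in generative adversarial nets. *ICML*, 2017.

[15] G. Kurri, O. Kosut and L. Sankar. A variational formula for infinity-Rényi divergence with applications to information leakage. *ISIT*, 2022.

[16] L. C. Evans. *Partial Differential Equations*, 2nd edition. AMS, 2010.

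[17] F. Dai and Y. Xu. *Approximation Theory and Harmonic Analysis on Spheres and Balls*. Springer, 2013.

[18] A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

## A The Half-Plane $\beta+\gamma<0$

*Proof of Theorem 1b.* Put $s=-\beta>\gamma$. A constant $\phi$ does not identify. Otherwise, after translating $\phi$, choose points with $\phi(x_0)=0$ and $\phi(x_1)=v\ne0$. Let $P_p=(1-p)\delta_{x_0}+p\delta_{x_1}$, and take $P=P_p$ with $0<p<1$. By (1), $L(P,P;D_\eta)$ depends only on $t=\eta\cdot v$, and it increases strictly as $t$ moves away from $0$ in either direction.

*Finite $R$.* The maximizers of $L(P,P;D_\eta)$ are among $\pm\eta_0$, where $\eta_0=Rv/|v|$. It suffices to find $z\in X$ such that
$$D_\eta(z)>F_\gamma(P,D_\eta)\quad\text{at every maximizer }\eta. \tag{6}$$
To see this, let $Q=(1-\epsilon)P+\epsilon\delta_z$. The inequality (6) persists on a neighborhood of the maximizers, and there $F_\gamma(Q,D_\eta)\ge F_\gamma(P,D_\eta)$. Off that neighborhood, $L(P,P;D_\eta)$ stays a fixed amount below its maximum, while $F_\gamma(Q,D_\eta)\to F_\gamma(P,D_\eta)$ uniformly as $\epsilon\to0$. So $W(P,Q)\le W(P,P)$ for small $\epsilon$.

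If $\gamma<0$, connectedness provides $z$ with $D_{\eta_0}(z)=\mathbb E_P[D_{\eta_0}]$. The strict Jensen inequality then gives (6) for both signs.

If $\gamma\ge0$, put $a=R|v|$. As $p\to0$,
$$L(P,P;D_{\eta_0})-L(P,P;D_{-\eta_0})=2p\left(\frac{\sinh sa}{s}-\frac{\sinh\gamma a}{\gamma}\right)+O(p^2),$$
where the last quotient is read as $a$ if $\gamma=0$. This is positive for small $p$. Then $\eta_0$ is the only maximizer, and $z=x_1$ satisfies (6).

*Infinite $R$.* If $s\ge0\ge\gamma$, letting $t\to\infty$ gives $W(P,P)=\infty$, so identification fails. Otherwise $s$ and $\gamma$ have the same strict sign. Sending $t$ to infinity with that sign gives
$$W(P_p,P_p)\ge(\gamma^{-1}-s^{-1})\log(1/p),$$
which tends to infinity as $p\to0$. However, $W(P_p,P_{1/2})\le\gamma^{-1}\log2$ if $\gamma>0$, and $W(P_p,\delta_{x_0})\le s^{-1}\log(1-p)$ if $s<0$. So identification fails for small $p$. ∎

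## B The Lattice Obstruction

*Proof of Lemma 2.* Let $C$ be the given set. By Lemma 1 we may assume that no three points of $C$ are collinear.

*Step 1: analytic continuation.* We find $y^0\in C$ and an integer $N\ge1$ such that every entire function on $\mathbb C^2$ that vanishes on $C$ also vanishes on $y^0+2\pi iN\mathbb Z^2$.

Let $\exp:\mathbb C^2\to(\mathbb C^*)^2$ be the coordinatewise exponential. The algebraic curve $\{f=0\}\subset(\mathbb C^*)^2$ has finitely many irreducible components and singular points. So the smooth part $Y$ of some component contains uncountably many points of $\exp C$. This $Y$ is a compact connected Riemann surface with finitely many points removed, and the coordinates $z_1,z_2$ are meromorphic on the compact surface.

Let $\Gamma\subset\mathbb Z^2$ be the group of pairs of winding numbers of $(z_1,z_2)$ along loops in $Y$. Suppose that some nonzero $n\in\mathbb Z^2$ is orthogonal to $\Gamma$. Then $z_1^{n_1}z_2^{n_2}$ has winding number zero around every puncture. It therefore has no zeros or poles on the compact surface, and is constant. This puts infinitely many points of $C$ on a line, which we excluded. Hence $\Gamma$ has rank two and contains $N\mathbb Z^2$ for some $N\ge1$.

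Lifting loops shows that each connected component of $\exp^{-1}(Y)$ is invariant under translation by $2\pi i\Gamma$. There are at most countably many components, so one of them, $\tilde Y$, contains uncountably many points of $C$. These points accumulate in $\tilde Y$. By the identity theorem, an entire function that vanishes on $C$ vanishes on $\tilde Y$. Any $y^0\in C\cap\tilde Y$ now has the required property.

*Step 2: approximation.* Fix $R<\infty$. Let $U\subset C^2(B_R)$ be the real span of the functions $\eta\mapsto e^{\eta\cdot y}$, $y\in C$. Consider
$$w(\eta)=e^{\eta\cdot y^0}\big(2-\cos2\pi N\eta_1-\cos2\pi N\eta_2\big).$$
It is a linear combination of functions $e^{\eta\cdot z}$ with $z\in y^0+2\pi iN\mathbb Z^2$.

Let $\ell$ be a continuous linear functional on $C^2(B_R)$ that annihilates $U$, and extend it complex-linearly. The function $z\mapsto\ell(\eta\mapsto e^{\eta\cdot z})$ is entire and vanishes on $C$. By Step 1, $\ell(w)=0$. The Hahn–Banach theorem therefore gives $u_j\in U$ with $u_j\to w$ in $C^2(B_R)$.

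*Step 3: restoring nonnegativity.* The function $w$ is nonnegative, and its zeros in $B_R$ form the finite set $Z=N^{-1}\mathbb Z^2\cap B_R$. At each zero its gradient vanishes and its Hessian is positive definite.

Let $Ju=(u(\zeta),\nabla u(\zeta))_{\zeta\in Z}$. The space $J(U)$ is finite-dimensional, so $J$ has a continuous linear right inverse $J':J(U)\to U$. Since $Ju_j\to Jw=0$, the functions $v_j=u_j-J'Ju_j\in U$ converge to $w$ in $C^2(B_R)$ and satisfy $Jv_j=0$.

For large $j$, the function $v_j$ is strictly convex on a fixed small convex neighborhood in $B_R$ of each point of $Z$. Its value and gradient vanish at that point, so it is nonnegative on the neighborhood. On the rest of $B_R$ it is positive, by uniform convergence. Finally, $v_j(0)=0$, and $v_j=u_\sigma$ for a nonzero finitely supported signed measure $\sigma$ on $C$. Thus $C$ is not $R$-rigid. ∎
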